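# Singular Optimal Measures for the Emergency Response Problem: Sharp Thresholds in the Number of Demand Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measures that optimally allocate volunteer responders to out-of-hospital cardiac arrests. Computations of Yu, Henderson and Pasupathy show intricate optimal measures for three and four demand points. We determine what kind of measure is optimal for finitely many demand points, with no restriction on the budget or the incident probabilities. Atoms occur only at demand points, and there is always an optimal measure whose remaining part is singular continuous. A set of demand points admits an instance with an optimal *density* if and only if the distances to those points satisfy a polynomial identity with prescribed signs. This yields two sharp thresholds. With at most four demand points, or at most seven in general position, every optimal measure is supported on a set of zero area. Five special points can have an optimal density. For every $n\ge 8$, an open set of $n$-point instances has an optimal density and an infinite-dimensional set of optimal solutions. The main step is a rigidity theorem for sums of radial functions that are constant on a set of positive area.

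## 1. INTRODUCTION.

Survival after an out-of-hospital cardiac arrest (OHCA) depends on how soon help arrives, and many cities now alert nearby volunteers as well as an ambulance. Van den Berg et al. [17] model available volunteers as a Poisson process and optimize its intensity over densities that are constant on area units. Yu, Henderson and Pasupathy [19] drop that restriction. They optimize over all measures, using a Frank-Wolfe recursion whose iterates are finite sums of atoms.

Both approaches raise the question of what is being approximated. For two demand points, and for finitely many under $L_1$ travel, [19] finds finitely supported solutions. For Euclidean travel among the vertices of a triangle or a square, it reports elaborate numerical patterns and suggests that a finite representation may not exist. Such computations cannot distinguish among infinitely many atoms, a density, and something in between.

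We show that in both examples the optimal measure is singular continuous away from the demand points. The reason is algebraic, and it stops applying once there are enough demand points.

### 1.1 Problem Setup

Let $\eta$ be the incident distribution, with compact support $\mathcal S\subset\mathbb R^2\cong\mathbb C$, and let $\mathcal X$ be the convex hull of $\mathcal S$. The death probability $\beta:[0,\infty)\to[0,1]$ is $C^2$, with $\beta'>0$ and $\beta''<0$. The function used in [19],
$$\beta(t)=1-(1+e^{0.679+0.262t})^{-1},\tag{1}$$
is an example. Given a budget $b>0$, the problem is to minimize
$$J(\mu)=\int\eta(dy)\int_0^\infty e^{-\mu(B(y,t))}\,\beta'(t)\,dt\tag{P}$$
over nonnegative measures $\mu$ of mass $b$ on $\mathcal X$. Here $B(y,t)$ is the whole closed Euclidean disc, as in the discrete examples of [19]. The optimal value is $J^*$.

An instance is *discrete* if $\eta=\sum_{i=1}^n\lambda_i\delta_{y_i}$, with distinct demand points $Y=(y_1,\dots,y_n)$ and all $\lambda_i>0$. Discrete instances converge if $Y$, $\lambda$ and $b$ converge and $\beta$ converges in $C^2$ on bounded intervals.

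### 1.2 Summary and Contribution

(a) For every $\eta$, each atom of an optimal measure is an atom of $\eta$ (Theorem 1). Every discrete instance has a singular optimal measure (Theorem 2).

(b) We characterize the sets $Y$ for which some instance has an optimal density. They are the sets that carry an identity $\sum_iP_i(|x-y_i|)\equiv0$ in even polynomials whose terms are all increasing and strictly concave at one point (Theorems 3 and 4).

(c) Our main conclusion is Theorem 6. If $n\le4$, or if $n\le7$ and $Y$ is in general position, then all optimal measures are supported on one compact set of zero area, whatever $\lambda$, $b$ and $\beta$ are. The first statement fails for $n=5$. The second fails for every $n\ge8$ on an open set of instances, and on that set the optimal measure is not unique.

(d) The triangle and square of [19] have a nonzero singular continuous part at every budget (Corollary 2). In these examples no density and no purely atomic measure is optimal, and no method that uses $k$ atoms can have error $o(k^{-2})$.

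### 1.3 Paper Organization

Section 2 discusses related work, and Section 3 collects definitions and tools. Section 4 treats atoms and singular solutions. Section 5 proves the rigidity theorem, and Section 6 proves its converse. Section 7 derives the thresholds, and Section 8 lists open questions. Two one-variable lemmas are proved in the appendices.

## 2. Literature on the Structure of Optimal Measures.

First-order conditions for functionals of a Poisson intensity are due to Molchanov and Zuyev [9, 10], who also study high-intensity limits and descent algorithms. Pronzato and Zhigljavsky [14] treat the related problem of random quantization for spherically symmetric targets. We know of no published classification of the solutions of (P) for discrete demand and Euclidean travel beyond the two-point case in [19].

Our lower bounds on dimension use the second-order condition at a minimum of a potential. Balagué et al. [2] used this idea for interaction energies. Uniqueness for continuous demand is a simple case of the injectivity of circular means, studied in depth by Agranovsky and Quinto [1].

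In a discrete instance, $J$ depends only on the $n$ distributions of distance to the demand points, so (P) resembles a multi-marginal transport problem. In that setting Pass [12] bounds the dimension of optimal plans, and Di Marino, Gerolin and Nenna [5] exhibit both fractal and two-dimensional plans for a special cost. Theorem 2 is an analogue of Lindenstrauss's theorem [6] that extreme doubly stochastic measures are singular. Its proof builds circular versions of the switching configurations of tomography [7].

In web geometry, a relation $\sum_i\psi_i(s_i(x))=0$ on an open set is called an abelian relation [3, 13]. Lemma 3 follows Abel's method of elimination by differentiation. Our difficulty is that the relation holds only on a set of positive area, which may have no interior, and that the functions are not smooth. Christ [4] studies quantitative questions of this kind for three terms. We handle any number of terms by combining the self-correction argument of Rubinfeld and Sudan [15] with two theorems of Whitney.

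## 3. PRELIMINARIES.

### 3.1 Definitions.

*Singular* means singular with respect to area. *Singular continuous* means singular and without atoms. *Length* is one-dimensional Hausdorff measure. We write $r_i(x)=|x-y_i|$ and $s_i=r_i^2$. For a noninteger $a>0$, $C^a$ is the Hölder class $C^{\lfloor a\rfloor,\,a-\lfloor a\rfloor}$. The $m$th forward difference with step $h$ is $\Delta_h^m$.

**Definition 1 (Potential).** For a measure $\mu$ of mass $b$, put
$$F_y(t)=\mu(B(y,t)),\qquad \phi_y(r)=\int_0^re^{-F_y(t)}\beta'(t)\,dt,\qquad H_\mu(x)=\int\phi_y(|x-y|)\,\eta(dy).$$
For $y=y_i$ we write $F_i$ and $\phi_i$. Each $\phi_y$ is strictly increasing, concave and $\beta'(0)$-Lipschitz. The influence function of [19] is $bH_\mu-\int H_\mu\,d\mu$.

**Definition 2 (Identities).** An *identity on $Y$* is a tuple $P=(P_1,\dots,P_n)$ of even real polynomials with $\sum_iP_i(r_i(x))=0$ for all $x\in\mathbb R^2$. The identities form a vector space $\mathcal A(Y)$. An identity is *admissible* if, for some $x_0\notin Y$,
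$$P_i'(r_i(x_0))>0>P_i''(r_i(x_0)),\qquad i=1,\dots,n.$$

### 3.2 Optimality

Projection onto $\mathcal X$ brings an outside point strictly closer to every point of $\mathcal S$. Hence all minimizers of $H_\mu$ over $\mathbb R^2$ lie in $\mathcal X$. The optimality condition below is that of [9, 19].

**Lemma 1 (Optimality).** *The optimal measures form a nonempty, convex, weakly compact set. A measure $\mu$ of mass $b$ is optimal if and only if it is supported on $\arg\min H_\mu$. For feasible $\mu$ and $\nu$,*
$$J(\nu)-J(\mu)\ge\int H_\mu\,d(\nu-\mu)+\frac{e^{-b}}2\int\eta(dy)\int_0^\infty(F^\nu_y-F_y^\mu)^2\,\beta'\,dt.\tag{2}$$

*Proof.* Under weak convergence, $F_y(t)$ converges for all but countably many $t$. So the convex functional $J$ is weakly continuous, which gives the first claim. Taylor's formula for the exponential and Fubini's theorem give (2). They also identify the first term on its right side as the derivative of $J$ at $\mu$ in the direction $\nu-\mu$. The optimality condition follows. ∎

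By (2), all optimal measures have the same $F_y$ for $\eta$-almost every $y$, and so the same potential $H$. They are all supported on the compact *contact set*
$$\Sigma=\arg\min H.$$

### 3.3 Three Classical Tools

- **Remez and Markov inequalities** [11]. Suppose a polynomial of degree less than $m$ is bounded by $M$ on a subset of an interval of length $\delta$, and the subset has measure at least $\delta/2$. Then its $j$th derivative is bounded by $C_mM\delta^{-j}$ on the whole interval.
- **Whitney's difference theorem** [18]. A bounded function on a compact interval whose $m$th differences are bounded by $M$ is uniformly within $C_mM$ of a polynomial of degree less than $m$.
- **Whitney's extension theorem** [16, Chapter VI]. Let $a>0$ be a noninteger and $A\subset\mathbb R$ a bounded set. Let $q^t$, $t\in A$, be polynomials of degree less than $a$ with uniformly bounded coefficients. Suppose $|(q^t-q^{t'})^{(j)}(t)|\le C|t-t'|^{a-j}$ for all $t,t'\in A$ and $j<a$. Then some $C^a$ function has Taylor polynomial $q^t$ at each $t\in A$.

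## 4. ATOMS AND SINGULAR SOLUTIONS.

Mass concentrated near a circle about $y$ bends $\phi_y$ downward. At a minimum of $H$, only a limited amount of such bending is possible.

**Theorem 1 (Atoms and Dimension).** *Let $\mu$ be optimal.*

*(a) Every atom of $\mu$ is an atom of $\eta$.*

*(b) In a discrete instance, for each $\rho>0$ there is a constant $C$ such that*
$$\mu\{z:|r_i(z)-r_i(x)|<\epsilon\}\le C\epsilon$$
*for all $i$, all $\epsilon>0$ and all $x\in\Sigma$ at distance at least $\rho$ from $Y$. Hence $\mu$ vanishes on subsets of $\mathbb R^2\setminus Y$ of zero length.*

*(c) If $\eta$ has a bounded density, then $\mu$ is the only optimal measure. On any open set where that density is bounded below by a positive constant, $\mu$ vanishes on sets of finite length.*

*Proof.* Fix $x\in\Sigma$, a unit vector $v$ and $0<\epsilon\le1$. For $y\in\mathcal S$ put $r=|x-y|$ and $A_y(s)=\{z:\bigl||z-y|-r\bigr|<s\}$, and let
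$$D_y=\phi_y(|x+\epsilon v-y|)+\phi_y(|x-\epsilon v-y|)-2\phi_y(r).$$
We always have $D_y\le2\beta'(0)\epsilon$. If $r\ge\epsilon$, put $e=(x-y)/r$ and $t=\epsilon|e\cdot v|$. Since $|x\pm\epsilon v-y|\le r\pm\epsilon\, e\cdot v+\epsilon^2/(2r)$,
$$D_y\le\frac{\beta'(0)\epsilon^2}r-\int_0^t[\phi_y'(r-s)-\phi_y'(r+s)]\,ds\le\frac{\beta'(0)\epsilon^2}r-c\,t\,\mu(A_y(t/2)),$$
where $c=\frac12e^{-b}\beta'(\operatorname{diam}\mathcal S+1)$. Minimality of $x$ gives $\int D_y\,\eta(dy)\ge0$. Add these inequalities for two orthogonal choices of $v$. For each $y$, one of them has $|e\cdot v|\ge1/2$, so
$$\int_{|x-y|\ge\epsilon}\mu(A_y(\epsilon/4))\,\eta(dy)\le C\int\min\{1,\epsilon/|x-y|\}\,\eta(dy).\tag{3}$$
Letting $\epsilon\to0$ proves (a). Part (b) is (3) for discrete $\eta$.

For (c), let $\mu$ and $\nu$ be optimal. The real-analytic function $y\mapsto\int e^{-|z-y|^2}d(\mu-\nu)(z)$ vanishes $\eta$-almost everywhere, hence everywhere. Taking Fourier transforms gives $\mu=\nu$.

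The right side of (3) is now $O(\epsilon)$. Suppose the density is bounded below on $B(x,2\rho)$, and let $\epsilon\le d=|z-x|<\rho$. Then $z\in A_y(\epsilon/4)$ whenever $\rho\le|x-y|\le2\rho$ and $y$ is at distance less than $\epsilon\rho/(8d)$ from the bisector of $x$ and $z$. These points $y$ have $\eta$-measure at least $c'\epsilon/d$. Fubini's theorem in (3), followed by $\epsilon\to0$, gives $\int|z-x|^{-1}d\mu(z)<\infty$. So $\mu(B(x,r))=o(r)$ at every such $x\in\Sigma$, and the density comparison theorem [8, Theorem 6.9] finishes the proof. ∎

**Corollary 1 (Cost of a Finite Support).** *Suppose a discrete instance has an optimal measure that is not carried by $Y$. Then there is $c>0$ such that $J(\nu)-J^*\ge ck^{-2}$ for every feasible $\nu$ supported on $k$ points.*

*Proof.* Restrict the optimal measure to the points at distance at least $\rho$ from $Y$, choosing $\rho$ so that a mass $m>0$ remains. Let $G(t)$ be the remaining mass in $B(y_1,t)$. By Theorem 1(b), $G$ is $L$-Lipschitz for some $L$. Also, $F_1-G$ is nondecreasing.

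The function $F_1^\nu$ is constant on each of at most $k+1$ intervals. If $G$ rises by $m_j$ on the $j$th interval, then over that interval
$$\int(F_1-F_1^\nu)^2dt\ge L^{-1}\int(F_1-F_1^\nu)^2dG\ge \frac{m_j^3}{12L}.$$
Since $\sum_jm_j^3\ge m^3/(k+1)^2$, the claim follows from (2). ∎

We turn to absolutely continuous mass, which can always be rearranged without changing $J$.

**Lemma 2 (Invisible Perturbations).** *Every measurable set $E$ of positive area carries a nonzero function $\varphi$ with $|\varphi|\le1$ such that $\int\varphi\,g(r_i)\,dx=0$ for all $i$ and all bounded Borel $g$.*

*Proof.* We may assume that $E$ is bounded. Take unit complex numbers $\zeta_0,\dots,\zeta_n$ and define
$$R_ku(x)=u(\zeta_kx),\qquad\tau_{kj}u(x)=u(x+(1-\bar\zeta_k)y_j).$$
If $u$ is radial about $y_j$, then $R_ku=\tau_{kj}u$. The translations commute, so the determinants $M_k=\det(\tau_{lj})_{l\ne k,\,1\le j\le n}$ are well defined. Put $\Gamma=\sum_k(-1)^kM_kR_k$. On a function radial about $y_j$, $\Gamma$ acts as a determinant with two equal columns, and so gives zero.

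Expanding, $\Gamma u=\sum_\sigma\pm\, u\circ\sigma$, where $\sigma$ runs over the $(n+1)!$ rigid motions
$$x\mapsto\zeta_k\Big(x+\sum_{l\ne k}(1-\bar\zeta_l)y_{\pi(l)}\Big)$$
and $\pi$ is a bijection onto $\{1,\dots,n\}$. For generic $\zeta_k$ close to $1$, these motions are distinct and $\bigcap_\sigma\sigma^{-1}E$ has positive area. Two of the motions agree at no more than one point. So the intersection has a subset $A$ of positive area whose images $\sigma A$ are disjoint. The function $\varphi=\sum_\sigma\pm\mathbf 1_{\sigma A}$ satisfies $\int\varphi u=\int_A\Gamma u$ and has the required properties. ∎

**Theorem 2 (Existence of a Singular Solution).** *Every discrete instance has an optimal measure $\sum_ia_i\delta_{y_i}+\mu_{sc}$, where $\mu_{sc}$ is singular continuous or zero. If some optimal measure is not singular, then the set of optimal measures is infinite-dimensional.*

*Proof.* An optimal measure $\mu$ that is not singular dominates $\epsilon\,\mathbf 1_E\,dx$ for some $\epsilon>0$ and some $E$ of positive area. By Lemma 2, the measures $\mu\pm\epsilon\varphi\,dx$ are also optimal. Disjoint subsets of $E$ supply infinitely many independent functions $\varphi$. In particular, $\mu$ is not an extreme point of the optimal set. Extreme points exist by Lemma 1 and the Krein-Milman theorem. They are therefore singular, and Theorem 1(a) locates their atoms. ∎

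## 5. RIGIDITY OF THE CONTACT SET.

From now on all instances are discrete and $n\ge3$. (For $n\le2$, $\Sigma$ lies in a segment.) On $\Sigma$, the sum $\sum_i\lambda_i\phi_i(r_i)$ is constant. We first study such relations when they can be differentiated freely.

### 5.1 Relations Among Radial Functions

**Lemma 3 (Relations Are Polynomial).** *Let $u_j=\psi_j(s_j)$ satisfy $\sum_ju_j=0$, either as formal power series at a point $x_0\notin Y$, or as locally integrable functions on an open set $O$ disjoint from $Y$. Put $N=\binom n2$. Then $\psi_j^{(N)}=0$ for all $j$, as a formal series or as a distribution on $s_j(O)$, respectively.*

*Proof.* Use the complex coordinate $z$, and put
$$\Omega=z\partial-\bar z\bar\partial,\qquad L_j=y_j\partial-\bar y_j\bar\partial.$$
Radial symmetry gives $(\Omega-L_j)u_j=0$. Also, $[\Omega,\partial^p\bar\partial^q]=(q-p)\partial^p\bar\partial^q$. It follows that $\Omega^ku_j=W_{kj}u_j$, where
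$$W_{0j}=1,\qquad W_{k+1,j}=W_{kj}L_j+[\Omega,W_{kj}].$$
Each $W_{kj}$ has constant coefficients and equals $L_j^k$ up to terms of lower order.

Thus $\sum_jW_{kj}u_j=0$ for $0\le k<n$. By Cramer's rule, $W=\det(W_{kj})$ annihilates every $u_j$. The operator $W$ has order $N$ and principal part $\prod_{i<j}(L_j-L_i)$. Its coefficient of $\partial^N$ is $\prod_{i<j}(y_j-y_i)\ne0$.

If a constant-coefficient operator $V$ annihilates $u_j$, then so does $[\Omega-L_j,V]=[\Omega,V]$. Hence the component of $W$ in each eigenspace of $[\Omega,\cdot]$ annihilates $u_j$. The component with eigenvalue $-N$ is a nonzero multiple of $\partial^N$. Therefore
$$0=\partial^Nu_j=(\bar z-\bar y_j)^N\psi_j^{(N)}(s_j).\qquad∎$$

**Lemma 4 (Degree of an Identity).** *Let $P\in\mathcal A(Y)$ have maximal degree $2d\ge2$, and let $c_i$ be the coefficient of $r^{2d}$ in $P_i$. Then*
$$\sum_ic_iy_i^k=0,\qquad k=0,\dots,d.\tag{4}$$
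*In particular, $d\le n-2$. If $P$ is admissible, then $d\ge3$.*

*Proof.* Write $P_i(r)=p_i(r^2)$. The coefficient of $\bar z^d$ in $\sum_ip_i(|z-y_i|^2)$ is $\sum_ic_i(z-y_i)^d$, which proves (4). If $d\ge n-1$, the Vandermonde determinant would force $c=0$.

If $d\le2$, the $p_i''$ are constants, and their sum is zero by (4). Admissibility would make each of them negative, because $4r^2p_i''=P_i''-P_i'/r$. ∎

### 5.2 From Positive Area to an Identity

Lemma 3 does not apply to $\Sigma$ directly. The functions $\phi_i$ are only known to be concave, and $\Sigma$ may be nowhere dense. We will gain derivatives one at a time using two lemmas, which are proved in the appendices.

**Lemma 5 (Mostly Small Differences).** *For each $m\ge1$ there are $K,\gamma>0$ with the following property. Let $g$ be a bounded Borel function on $\mathbb R$, and suppose $|\Delta_h^mg(t)|\le1$ for $(t,h)\in[-K,K]^2$ outside a set of area $\gamma$. Then some polynomial $q$ of degree less than $m$ satisfies $|g-q|\le K$ on $[-1,1]$ outside a set of length $1/10$.*

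Say that $\psi$ *has order $a$ at $t$* if there are $M$ and $m$ such that, for each small $\delta>0$, some polynomial $q_\delta$ of degree less than $m$ satisfies $|\psi-q_\delta|\le M\delta^a$ on $[t-\delta,t+\delta]$ outside a set of length $\delta/10$.

**Lemma 6 (Smooth Pieces).** *Let $\psi$ be continuous and let $a>0$ be a noninteger. The set of points at which $\psi$ has order $a$ is covered by countably many closed sets, on each of which $\psi$ agrees with a $C^a$ function.*

**Theorem 3 (Rigidity).** *If the contact set of a discrete instance has positive area, then $Y$ carries an admissible identity.*

*Proof.* Put $\psi_i(s)=\lambda_i\phi_i(\sqrt s)-n^{-1}\min H$. Then $\sum_i\psi_i(s_i)=0$ on $\Sigma$. Call a measurable set $E\subset\Sigma$ an *$a$-piece* if there are $C^a$ functions $f_i$ with $f_i(s_i)=\psi_i(s_i)$ on $E$ for all $i$.

*Step 1: for $a=\frac32,\frac52,\dots$, countably many $a$-pieces cover almost all of $\Sigma$.*

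By concavity of $\phi_i$, each $\psi_i$ has a second-order Taylor expansion almost everywhere. The preimage of a null set under $s_i$ has zero area. So Lemma 6 gives the case $a=3/2$.

Now let $E$ be an $a$-piece with functions $f_i$. Let $x_0$ be a density point of $E$ that lies on no line through two demand points. By Lemma 6, it suffices to prove that each $f_i$ has order $a+1$ at $s_i(x_0)$. We take $i=1$. Constants may depend on $x_0$.

Write $s_i(x)=l_i(x)+|x-x_0|^2$, where $l_i$ is affine. The gradients of the $l_i$ are pairwise nonparallel. Let $T_i$ be the Taylor polynomial of $f_i$ of degree $\lfloor a\rfloor$ at $s_i(x_0)$. Within distance $O(\delta)$ of that point, $(f_i-T_i)'=O(\delta^{a-1})$. Hence
$$(f_i-T_i)(s_i(x))-(f_i-T_i)(l_i(x))=O(\delta^{a+1})\qquad\text{for }|x-x_0|=O(\delta).$$
For such $x$ in $E$, summing over $i$ gives
$$\sum_if_i(l_i(x))=Q(x)+O(\delta^{a+1}),\tag{5}$$
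where $Q=\sum_i[T_i(l_i)-T_i(s_i)]$ is a fixed polynomial.

Take an integer $m\ge\max\{n-1,a+1\}$. Choose vectors $v_1,\dots,v_m$ with $\nabla l_1\cdot v_k=1$, such that each $\nabla l_j$ with $j\ne1$ is orthogonal to at least one of them. Apply to (5) the successive differences with steps $hv_1,\dots,hv_m$, where $h=O(\delta)$. The terms with $j\ne1$ vanish, and $Q$ contributes $O(\delta^m)$. Therefore
$$|\Delta_h^mf_1(l_1(x))|\le C\delta^{a+1}\tag{6}$$
whenever all $2^m$ points involved lie in $E$.

Let $v_0$ be a unit vector orthogonal to $\nabla l_1$. Take $x=x_0+tv_1+wv_0$, with $(t,h,w)$ uniform on $[-K\delta,K\delta]^3$ and $K$ as in Lemma 5. Since $x_0$ is a density point, all $2^m$ points lie in $E$ with probability tending to one as $\delta\to0$. Moreover, $l_1(x)=s_1(x_0)+t$. For small $\delta$, Lemma 5 thus applies to
$$t\mapsto f_1(s_1(x_0)+\delta t)/(C\delta^{a+1}),$$
truncated outside a large interval. So $f_1$ has order $a+1$ at $s_1(x_0)$, which completes the induction.

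*Step 2: construction of the identity.*

By Step 1 we can choose $x_0\in\Sigma\setminus Y$ that is, for every half-integer $a\ge3/2$, a density point of an $a$-piece. We can also require that each $F_i$ be differentiable at $r_i(x_0)$. Let $T_i^a$ be the Taylor polynomials of degree $\lfloor a\rfloor$ associated with these pieces.

The $C^a$ functions for any two values of $a$ agree with $\psi_i$ on a common set that accumulates at $s_i(x_0)$. So the $T_i^a$ are truncations of one formal series $p_i$, whose terms through second order are those of $\psi_i$.

The polynomial $\sum_iT_i^a(s_i(x))$ is $O(|x-x_0|^a)$ on a set of density one at $x_0$. Its Taylor coefficients at $x_0$ therefore vanish through order $\lfloor a\rfloor$. Since $a$ is arbitrarily large, $\sum_ip_i(s_i)=0$ as a formal series. By Lemma 3, the $p_i$ are polynomials. Thus $P_i(r)=p_i(r^2)$ defines an identity on $Y$. At $r=r_i(x_0)$,
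$$P_i'=\lambda_ie^{-F_i}\beta'>0,\qquad P_i''=\lambda_ie^{-F_i}(\beta''-F_i'\beta')<0.$$
The identity is admissible. ∎

## 6. Can an Optimal Measure Have a Density?

We now show that Theorem 3 identifies the only obstruction.

**Theorem 4 (Characterization).** *For a set $Y$ of demand points, the following are equivalent.*

*(i) For some $\lambda$, $b$ and $\beta$, the contact set has positive area.*

*(ii) $Y$ carries an admissible identity.*

*(iii) For some $\lambda$, $b$ and $\beta$, area measure on a region with nonempty interior is optimal.*

*Proof.* Lemma 1 shows that (iii) implies (i), and Theorem 3 shows that (i) implies (ii). So let $P$ be admissible at $x_0$. After moving $x_0$ slightly, we may assume that the radii $\rho_i=r_i(x_0)$ are distinct and that the unit vectors $e_i=\nabla r_i(x_0)$ are pairwise nonparallel.

*The region.* Put $H_0=\sum_iP_i'(\rho_i)\,r_i$. This function is convex, and differentiating the identity gives $\nabla H_0(x_0)=0$. Its Hessian at $x_0$ is positive definite, so $x_0$ is its only minimizer.

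Choose disjoint compact intervals $U_i\subset(0,\infty)$, centered at $\rho_i$, on which $P_i'>0>P_i''$. Put $U=\{x:r_i(x)\in U_i\text{ for all }i\}$. On $U$, the function $H_0$ is close to its minimum. If the $U_i$ are short, $U$ therefore lies inside a small disc about $x_0$ whose closure misses every line through two demand points. In this disc each pair $(r_i,r_j)$ is a smooth coordinate system, and $r_j$ is strictly monotone along the level arcs of $r_i$.

For small $\epsilon>0$, put
$$I_i=[\rho_i-\epsilon,\rho_i+\epsilon],\qquad G=\{x:r_i(x)\in I_i\text{ for all }i\}.$$
For $t\in I_i$, the set $G\cap\{r_i=t\}$ is an arc. Its length $\ell_i(t)$ is continuous in $t$ and is $O(\epsilon)$. It is also positive, because at the point $x_0+(t-\rho_i)e_i$ we have
$$|r_j-\rho_j|\le\epsilon|e_i\cdot e_j|+O(\epsilon^2)<\epsilon,\qquad j\ne i.$$
Let $\mu$ be area measure on $G$, and let $b=\mu(G)$. Then $F_i'=\ell_i$ on $I_i$.

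*The instance.* Fix $D$ larger than $\operatorname{diam}Y$ and than all points of the $U_i$. For small $\epsilon$, there is a continuous negative function $\kappa$ on $[0,\infty)$, equal to $-1$ on $[D+1,\infty)$, such that
$$\kappa=P_i''/P_i'+\ell_i\ \text{ on }I_i,\qquad \kappa>P_i''/P_i'\ \text{ on }U_i,\qquad\int_0^D|\kappa|=O(\epsilon).$$
Define $\beta(0)=0$ and $\beta'(t)=\exp\int_0^t\kappa$. On $U_i$ put
$$\Theta_i=\log(\lambda_i\beta'/P_i'),$$
with $\lambda_i$ chosen so that $\Theta_i(\rho_i-\epsilon)=0$. Then
$$\Theta_i'>0\text{ on }U_i,\qquad I_i=\Theta_i^{-1}([0,b]),\qquad F_i=\Theta_i\text{ on }I_i.\tag{7}$$

*Optimality.* On $U_i$ we have $(\lambda_i\phi_i-P_i)'=P_i'\,(e^{\Theta_i-F_i}-1)$. By (7), this derivative is negative to the left of $I_i$, zero on $I_i$ and positive to the right. Since $P$ is an identity,
$$H_\mu=\sum_i(\lambda_i\phi_i-P_i)(r_i).$$
It follows that
$$\arg\min_UH_\mu=G.\tag{8}$$
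As $\epsilon\to0$, $H_\mu$ converges to $H_0$ uniformly on $\mathcal X$. For small $\epsilon$, all global minimizers of $H_\mu$ thus lie in $U$. By (8) and Lemma 1, $\mu$ is optimal.

Finally, rescale $\lambda$ and $\beta$ so that $\sum_i\lambda_i=1$ and $\beta\le1$, and rescale $P$ so that the $\Theta_i$ are unchanged. ∎

The death function in this proof was fitted to the density. Nevertheless, an optimal density survives all small perturbations of the data.

**Theorem 5 (Stability).** *Suppose $Y$ carries an admissible identity and $\dim\mathcal A$ is constant near $Y$. Then every instance sufficiently close to the one constructed in Theorem 4 has an optimal density. This density lies between $1/2$ and $3/2$ on a region with nonempty interior, and is zero elsewhere.*

*Proof.* Consider a sequence of instances converging to the constructed one, and mark their data with tildes. It suffices to prove the claim for all but finitely many of them. By Lemma 4, $\mathcal A(Y)$ is the kernel of a finite matrix that depends continuously on $Y$. Its dimension is constant, so $\mathcal A(\tilde Y)\to\mathcal A(Y)$.

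*Step 1: the distributions of distance.* For a tuple $Q$ of polynomials, define
$$\Psi(Q)=\sum_i\int_0^b\min_{t\in U_i}\,[\lambda_ie^{-s}\beta(t)-Q_i(t)]\,ds.$$
At $Q=P$, the bracket has derivative $P_i'(e^{\Theta_i-s}-1)$, so its unique minimizer is $t=\Theta_i^{-1}(s)$. For $V\in\mathcal A(Y)$, inserting these minimizers gives
$$\Psi(P+V)\le\Psi(P)-\sum_i\int_{I_i}V_i\,\ell_i\,dt=\Psi(P)-\int_G\sum_iV_i(r_i)\,dx=\Psi(P).$$
Equality requires that they remain minimizers, which forces $V_i'=0$ on $I_i$. So $P$ is the unique maximizer of $\Psi$ on $\mathcal A(Y)$, up to constant identities. Constant identities do not depend on $Y$ and do not change $\Psi$.

Since $\tilde\Psi\to\Psi$ locally uniformly, $\tilde\Psi$ has local maximizers $\tilde P\in\mathcal A(\tilde Y)$ with $\tilde P\to P$. The functions $\tilde\Theta_i=\log(\tilde\lambda_i\tilde\beta'/\tilde P_i')$ converge to $\Theta_i$ in $C^1(U_i)$. Put $\tilde I_i=\tilde\Theta_i^{-1}([0,\tilde b])$, and define $\tilde U$, $\tilde G$ and $\tilde\ell_i$ as before.

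The inner minimizers in $\tilde\Psi(\tilde P)$ are again unique, so $\tilde\Psi$ is differentiable at $\tilde P$. Stationarity reads
$$\sum_i\int_{\tilde I_i}V_i\,\tilde\Theta_i'\,dt=0,\qquad V\in\mathcal A(\tilde Y).$$
Integrating the identity $V$ over $\tilde G$ gives the same equation with $\tilde\ell_i$ in place of $\tilde\Theta_i'$. The endpoints of the arcs are transversal intersections of circles, so they depend continuously on the data. Therefore $d_i=\tilde\Theta_i'-\tilde\ell_i$ satisfies
$$\sup_{\tilde I_i}|d_i|\to0,\qquad\sum_i\int_{\tilde I_i}V_id_i\,dt=0\quad\text{for all }V\in\mathcal A(\tilde Y).\tag{9}$$

*Step 2: a uniform estimate.* We claim that there is a constant $C$ such that, far enough along the sequence, all $g_i\in L^1(\tilde I_i)$ satisfy
$$\inf_{V\in\mathcal A(\tilde Y)}\sum_i\|g_i-V_i\|_{L^1(\tilde I_i)}\le C\,\Big\|\sum_ig_i(\tilde r_i)\Big\|_{L^1(\tilde G)}.\tag{10}$$
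Otherwise, along a subsequence there are tuples $g$ with left side equal to $1$ and $\sum_i\|g_i\|_1\le2$, for which $f=\sum_ig_i(\tilde r_i)$ tends to zero in $L^1(\tilde G)$. Extend each $g_i$ by zero. Integrating $f$ over an arc gives
$$\tilde\ell_i(t)g_i(t)=\int_{\tilde G\cap\{\tilde r_i=t\}}f-\sum_{j\ne i}\int k_{ij}(t,u)g_j(u)\,du,$$
where $k_{ij}$ is the density of the image of area on $\tilde G$ under $(\tilde r_i,\tilde r_j)$.

The first term on the right tends to zero in $L^1$. For fixed $u$, the function $k_{ij}(\cdot,u)$ is the indicator of an interval times a Jacobian factor with uniformly bounded $C^1$ norm. So the second term has uniformly bounded variation. The functions $\tilde\ell_i$ converge and are bounded away from zero on $\tilde I_i$. By Helly's selection theorem, a further subsequence of the $g_i$ converges in $L^1$.

The limit $g^\infty$ satisfies $\sum_ig_i^\infty(r_i)=0$ almost everywhere in $G$. Each $r_i$ maps the interior of $G$ onto the interior of $I_i$, so Lemma 3 shows that $g^\infty$ is the restriction of an element of $\mathcal A(Y)$. Since $\mathcal A(\tilde Y)\to\mathcal A(Y)$, the left side of (10) tends to zero. This contradiction proves the claim.

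*Step 3: the density.* By (9) and (10), the rule
$$\sum_ig_i(\tilde r_i)\mapsto\sum_i\int_{\tilde I_i} g_id_i\,dt$$
defines a linear functional on a subspace of $L^1(\tilde G)$, and its norm tends to zero. By the Hahn-Banach theorem, it is eventually represented by a function $\varphi$ with $|\varphi|\le1/2$.

The measure $\tilde\mu=(1+\varphi)\mathbf 1_{\tilde G}\,dx$ has $\tilde F_i'=\tilde\ell_i+d_i=\tilde\Theta_i'$ on $\tilde I_i$. So it has mass $\tilde b$ and satisfies (7) and (8) for the perturbed data. Its potential converges locally uniformly to $H_\mu$, whose set of minimizers $G$ lies in the interior of $U$. The minimizers of the perturbed potential lie in the convex hull of $\tilde Y$, so they eventually lie in $\tilde U$. By (8) and Lemma 1, $\tilde\mu$ is optimal. ∎

## 7. THE TWO THRESHOLDS.

For $n\le7$, say that $Y$ is in *general position* if no nonzero $c\in\mathbb R^n$ satisfies
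$$\sum_ic_iy_i^k=0,\qquad k=0,1,2,3.\tag{11}$$
These are seven real equations. The seven functions $1$, $\operatorname{Re}z^k$ and $\operatorname{Im}z^k$ $(k=1,2,3)$ are linearly independent, so general position fails only on a proper algebraic set. By the Vandermonde determinant, every set of at most four points is in general position.

**Theorem 6 (Sharp Thresholds).**

*(a) Suppose $n\le4$, or $n\le7$ and $Y$ is in general position. Then, for all $\lambda$, $b$ and $\beta$, the contact set has zero area. Every optimal measure consists of atoms at demand points and a singular continuous part. If that part is nonzero, every set carrying it has positive length.*

*(b) For the five points $0,\pm1,\pm\mathrm i$, some instance has an optimal density.*

*(c) For every $n\ge8$, there is a nonempty open set of $n$-point instances, each of which has an optimal density, a singular continuous optimal measure, and an infinite-dimensional set of optimal measures.*

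*Proof.* (a) If $\Sigma$ had positive area, Theorem 3 and Lemma 4 would give a nonzero solution of (11). The remaining claims follow from Theorem 1.

For (b) and (c), put $u=|x|^2$ and $v_y=|x-y|^2-|y|^2$. Averaging over the vertices of a square centered at $0$, with $|y|^2=R$, gives
$$\langle v\rangle=u,\qquad\langle v^2\rangle=u^2+2Ru,\qquad\langle v^3\rangle=u^3+6Ru^2.\tag{12}$$
A term $\alpha_1v+\alpha_2v^2+\alpha_3v^3$, viewed as a function of $r=|x-y|$, has first derivative $2\sqrt R\,\alpha_1$ and second derivative $2\alpha_1+8R\alpha_2$ at $x=0$.

(b) By (12), for every $\tau$,
$$\sum_{y=\pm1,\pm\mathrm i}\big[(6-\tau)v_y-3v_y^2+v_y^3\big]+4(\tau u-3u^2-u^3)=0.$$
Take $\tau>0$ small and $|x_0|^2=\tau/12$. The four vertex terms have first derivative near $12$ and second derivative near $-12$. As a function of $r=|x|$, the last term has derivatives
$$8r(\tau-6u-3u^2)>0\qquad\text{and}\qquad 8(\tau-18u-15u^2)<0.$$
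The identity is admissible, and Theorem 4 applies.

(c) Begin with the eight points $\pm1$, $\pm\mathrm i$, $\pm1\pm\mathrm i$. By (12),
$$\sum_{|y|^2=1}(6v_y-3v_y^2-v_y^3)+\sum_{|y|^2=2}(12v_y-3v_y^2+v_y^3)=0.\tag{13}$$
At $x_0=0$ the first derivatives are positive, and the second derivatives are $-12$ and $-24$. So (13) is admissible. We show that it persists when points are moved or added.

Let $\omega=1+\mathrm i$. For real weights on the two squares, the four sums in (11) take the form
$$A_0+B_0,\qquad A_1+\omega B_1,\qquad A_2+2\mathrm iB_2,\qquad\bar A_1+\omega^3\bar B_1.$$
Here the discrete Fourier coefficients $A_0,B_0,A_2,B_2\in\mathbb R$ and $A_1,B_1\in\mathbb C$ are arbitrary. Since $\omega\ne\bar\omega^3$, the sums range over all of $\mathbb R\times\mathbb C^3$.

Let $\mathcal V_d$ be the space of real-valued polynomials of degree at most $d$ in each of $z$ and $\bar z$. Modulo $\mathcal V_{d-1}$, an element of $\mathcal V_d$ is determined by its coefficient of $\bar z^d$. That coefficient is a polynomial in $z$ of degree at most $d$, with real coefficient of $z^d$. For $d\le3$, the previous paragraph shows that every such polynomial has the form $\sum_ic_i(z-y_i)^d$ with real $c_i$. By induction on $d$, the map $Q\mapsto\sum_{i\le8}Q_i(r_i)$ sends tuples of even polynomials of degree at most six onto $\mathcal V_3$. This remains true for nearby points, with a uniformly bounded right inverse.

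Now add any $n-8$ further distinct nonzero points. Give each the term $-\tau(r^2-2|y|^2)^2$, which is increasing and strictly concave at $r=|y|$. Take $\tau>0$ small, and move all $n$ points slightly while keeping the polynomials fixed. The sum of all terms is then a small element of $\mathcal V_3$. A small change in the first eight polynomials cancels it and preserves the strict inequalities at $x_0=0$. Hence an open set of configurations carries admissible identities.

In this open set, choose $Y$ with $\dim\mathcal A(Y)$ minimal. The dimension of a kernel is upper semicontinuous, so it is constant near $Y$. Theorem 5 gives an open set of instances with optimal densities. Theorem 2 gives the infinite-dimensional optimal set and a singular optimal measure. That measure has the same continuous functions $F_i$ as the density, with $F_i(0)=0$, so it has no atoms. ∎

We can now describe the two discrete experiments of [19].

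**Corollary 2 (The Triangle and the Square).** *Let $\eta$ be uniform on the vertices of an equilateral triangle or a square with unit sides, and let $\beta$ be given by (1). For every $b>0$, every optimal measure has a nonzero singular continuous part, and its support has positive length and zero area. Measures supported on $k$ points have error at least $ck^{-2}$, for some $c>0$ depending on the instance.*

*Proof.* By Theorem 6(a) and Corollary 1, it suffices to show that no optimal measure is carried by $Y$. If one were, averaging over symmetries would make the uniform measure on $Y$ optimal. For that measure, $n[H(\text{center})-H(y_1)]$ equals
$$e^{-b/3}\,[3\beta(1/\sqrt3)-2\beta(1)-\beta(0)]$$
for the triangle, as in [19]. For the square it is at most
$$e^{-b/4}\,[4\beta(1/\sqrt2)-3\beta(1)-\beta(0)].$$
To within $10^{-4}$, the values of $\beta$ at $0$, $1/\sqrt3$, $1/\sqrt2$ and $1$ are $0.6635$, $0.6964$, $0.7036$ and $0.7193$. Both brackets are negative, which contradicts Lemma 1. ∎

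Theorem 6(a) also describes what happens when area units are refined. By (2), $J(\nu)-J^*\ge\int(H-\min H)\,d\nu$. So any sequence of densities whose objective values tend to $J^*$ concentrates its mass on sets whose areas tend to zero.

## 8. Concluding Remarks

For finitely many demand points, the emergency response problem always has a solution made of atoms at those points and a singular continuous remainder. Whether a density can also be optimal is decided by polynomial identities among the distances. Admissible identities first occur with five points, and first occur stably with eight.

Three questions remain open. First, the death functions in Theorem 6(b) and (c) come from the construction in Section 6. We have not shown that the particular function (1) yields an optimal density for some discrete demand. Second, Theorem 6(a) does not determine the Hausdorff dimension of the singular continuous part, beyond the lower bound of one. Third, when demand has a density that is bounded above and below, Theorem 1 gives uniqueness and excludes mass on rectifiable curves inside the city. We do not know whether the optimal measure is then absolutely continuous.

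## Appendix A. Proof of Lemma 5

We adapt the self-correction argument of [15] to approximate equalities. Constants depend only on $m$, and we take $K\ge(m+2)^2$. Put
$$T_hg(t)=\sum_{j=1}^mc_jg(t+jh),\qquad c_j=(-1)^{j+1}\binom mj.$$
Then $|g-T_hg|=|\Delta_h^mg|$, and the operators $T_h$ commute.

Fix $t\in[-1,1]$, and let $h,h'$ be independent and uniform on $[-m-1,m+1]$. For $1\le j\le m$, the pair $(t+jh,h')$ has a bounded density on $[-K,K]^2$. With probability $1-O(\gamma)$, we therefore have $|T_hg(t)-T_hT_{h'}g(t)|\le2^m$, and the same holds with $h$ and $h'$ exchanged. By Fubini's theorem we can fix $h'$, depending on $t$, so that $\tilde g(t)=T_{h'}g(t)$ satisfies
$$|T_hg(t)-\tilde g(t)|\le2^{m+1}\tag{14}$$
for all $|h|\le m+1$ outside a set of length $O(\gamma)$. This defines a bounded function $\tilde g$ at every point of $[-1,1]$.

Now fix $t$ and $h$ with $t,t+mh\in[-1,1]$. For all $u$ and $v$,
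$$\sum_{i=0}^m(-1)^{m-i}\binom miT_{u+iv}\,g(t+ih)=\sum_{j=1}^mc_j\,\Delta^m_{h+jv}\,g(t+ju).$$
Take $u,v$ independent and uniform on $[-1,1]$. With probability $1-O(\gamma)$, estimate (14) applies to every term on the left, and every difference on the right is at most $1$ in absolute value. For small $\gamma$ this event is nonempty, so $|\Delta_h^m\tilde g(t)|\le C$. By Whitney's difference theorem, $\tilde g$ is uniformly within a constant of a polynomial of degree less than $m$.

Finally, for all $t\in[-1,1]$ outside a set of length $O(\gamma)$, the inequality $|g(t)-T_hg(t)|\le1$ holds for at least half of the values $|h|\le m+1$. For these $t$, (14) gives $|g(t)-\tilde g(t)|\le2^{m+1}+1$. Decreasing $\gamma$ and increasing $K$ completes the proof. ∎

## Appendix B. Proof of Lemma 6

Suppose $\psi$ has order $a$ at $t$. For $\delta/2\le\delta'\le\delta$, the polynomials $q_\delta$ and $q_{\delta'}$ differ by at most $2M\delta^a$ on more than half of $[t-\delta',t+\delta']$. By the Remez and Markov inequalities, their $j$th Taylor coefficients at $t$ differ by $O(\delta^{a-j})$.

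Sum these bounds over dyadic scales, as in Campanato's characterization of Hölder functions. For $j<a$, the coefficients converge with error $O(\delta^{a-j})$. For $j>a$, they are $O(\delta^{a-j})$. After increasing $M$, we may thus replace all the $q_\delta$ by one polynomial $q^t$ of degree less than $a$. Continuity gives $q^t(t)=\psi(t)$.

For an integer $N$, consider the points $t$ at which this approximation holds with $M=N$ for all $\delta\le1/N$, and at which the coefficients of $q^t$ are bounded by $N$. Divide them into countably many sets of diameter at most $1/N$. As $N$ varies, these sets cover all points of order $a$.

If $t$ and $t'$ belong to one such set, then $|q^t-q^{t'}|\le2N|t-t'|^a$ on at least four fifths of the interval between them. Hence $|(q^t-q^{t'})^{(j)}(t)|\le C|t-t'|^{a-j}$. Whitney's extension theorem gives a $C^a$ function that agrees with $\psi$ on this set. By continuity, it also agrees with $\psi$ on the closure. ∎

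## References

[1] Agranovsky ML, Quinto ET (1996) Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.* 139:383–414.

[2] Balagué D, Carrillo JA, Laurent T, Raoul G (2013) Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209:1055–1088.

[3] Blaschke W, Bol G (1938) *Geometrie der Gewebe* (Springer).

[4] Christ M (2022) A three term sublevel set inequality. arXiv preprint.

[5] Di Marino S, Gerolin A, Nenna L (2015) Optimal transportation theory with repulsive costs. arXiv:1506.04565.

[6] Lindenstrauss J (1965) A remark on extreme doubly stochastic measures. *Amer. Math. Monthly* 72:379–382.

[7] Lorentz GG (1949) A problem of plane measure. *Amer. J. Math.* 71:417–426.

[8] Mattila P (1995) *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge University Press).

[9] Molchanov I, Zuyev S (2000) Variational analysis of functionals of Poisson processes. *Math. Oper. Res.* 25:485–508.

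[10] Molchanov I, Zuyev S (2002) Steepest descent algorithms in a space of measures. *Statist. Comput.* 12:115–123.

[11] Borwein P, Erdélyi T (1995) *Polynomials and Polynomial Inequalities* (Springer).

[12] Pass B (2012) On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calc. Var. Partial Differential Equations* 43:529–536.

[13] Pereira JV, Pirio L (2015) *An Invitation to Web Geometry* (Springer).

[14] Pronzato L, Zhigljavsky A (2026) Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

[15] Rubinfeld R, Sudan M (1996) Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.* 25:252–271.

[16] Stein EM (1970) *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press).

[17] van den Berg PL, Henderson SG, Jagtenberg CJ, Li H (2024) Modeling the impact of community first responders. *Management Science*.

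[18] Whitney H (1959) On bounded functions with bounded $n$th differences. *Proc. Amer. Math. Soc.* 10:480–481.

[19] Yu D, Henderson SG, Pasupathy R (2025) Frank-Wolfe recursions for the emergency response problem on measure spaces. arXiv:2507.09808.
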